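# Input-Aware Markovian Sliced Wasserstein Distances Can Need Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-aware Markovian sliced Wasserstein (MSW) distances move a uniformly drawn projecting direction along the gradient of the projected Wasserstein distance, with or without von Mises–Fisher (vMF) noise. Empirical measures converge quickly in these distances, which suggests that they are as easy to estimate as the sliced Wasserstein (SW) distance. We show that, in the worst case, they are much harder to estimate than the Wasserstein distance itself. Consider two measures on the unit ball of $\mathbb R^d$, $d\ge2$, with $n$ samples from each, and a chain with fixed parameters that uses at least one gradient step. For order $p>1$, every estimator has worst-case error at least $c/\log n$. For $p=1$, the worst-case error does not tend to zero. The logarithmic bound is attained by the plug-in estimator when the transition is vMF or when there is a single deterministic step. Finally, for $p\ge2$ and the vMF transition, we show that following the gradient of $W_p^p$ in place of $W_p$ restores the minimax rate $n^{-1/(2p)}$ of SW.

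## 1 Introduction

The sliced Wasserstein (SW) distance [2] compares two probability measures through their one-dimensional projections. It is cheap to compute and also cheap to estimate. For measures on a ball in $\mathbb R^d$, $n$ samples determine the SW distance of order $p$ up to an error $\mathcal O(n^{-1/(2p)})$ [4, 5, 6]. For the Wasserstein distance, the corresponding rate is about $n^{-1/d}$ when $d>2p$ [7, 8].

Uniform directions often separate the two measures poorly, so several variants let the measures choose the directions. Examples are the max sliced [3], energy-based [9] and random-path [10] distances. Nguyen, Ren and Ho [1] introduced Markovian sliced Wasserstein (MSW) distances, in which the directions form a Markov chain. Their best-performing variants are *input-aware*: each direction is obtained from the last by a gradient step on the projected distance. The step is either deterministic (iMSW) or followed by von Mises–Fisher (vMF) noise (viMSW).

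The statistical guarantee for MSW is a bound on the distance from an empirical measure to its own population [1, Proposition 2]. Applications compare two different measures, and there the question is how well their distance can be estimated from samples. The usual route from the first statement to the second is the triangle inequality. It is proved in [1] with one law of directions shared by three pairs of measures, so that proof does not cover input-aware chains. The same obstacle is pointed out in [10] for random-path distances.

We show that no polynomial two-sample guarantee holds uniformly over the ball. Two effects combine. First, the projected distance can be of size $1/n$ on a band of directions while its gradient there has constant size, and moving one atom of mass less than $1/n$ can switch this gradient off. Second, measures that are this close on a band can still be $1/\log n$ apart in other directions. An atom that the sample is likely to miss therefore decides whether the chain leaves the band and finds those directions.

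**Contribution.** For measures on the unit ball, a uniform initial direction and fixed chain parameters, we prove three results.

1. In every dimension $d\ge2$, the minimax risk of estimating iMSW or viMSW is at least $c/\log n$ for $p>1$, and at least $c$ for $p=1$. This holds for every step size, every positive concentration, and every burning and thinning schedule that keeps a direction after the first.

2. For $p>1$, the plug-in estimator has risk at most $C/\log n$ for viMSW, and for iMSW with one step. In these cases, accuracy $\alpha$ requires and is achieved by $\exp(\Theta(1/\alpha))$ samples.

3. For $p\ge2$, the vMF chain driven by the gradient of $W_p^p$ has minimax risk of order $n^{-1/(2p)}$, the same as SW.

**Organization.** Section 2 recalls the distances. Section 3 states the three results, and Section 4 describes the measures behind the lower bound. Section 5 concludes. Standard tools, related work and all proofs are in the Appendices.

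**Notation.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\mathcal P(\mathbb B)$ for the probability measures on it, and $\mathcal U$ for the uniform law on $\mathbb S^{d-1}$. A vector $\xi$ has Euclidean norm $|\xi|$ and coordinates $\xi_j=e_j^\top\xi$, and $\mathrm{Proj}(\xi)=\xi/|\xi|$. The subscript in $\theta_t$ always denotes time. The image of $\mu$ under $x\mapsto\xi^\top x$ is $\xi\sharp\mu$, and $\mu_n$ is the empirical measure of $n$ independent samples. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and the chain parameters in Definition 1.

## 2 Background

**Projected Wasserstein distance.** For $p\ge1$ and $\mu,\nu\in\mathcal P(\mathbb B)$, the *profile* of the pair is
$$
w(\xi)=W_p(\xi\sharp\mu,\xi\sharp\nu)=\min_{\pi\in\Pi(\mu,\nu)}\Big(\int|\xi^\top(x-y)|^p\,d\pi(x,y)\Big)^{1/p},\qquad \xi\in\mathbb R^d, \tag{1}
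$$
where $\Pi(\mu,\nu)$ is the set of couplings. The second equality holds because every coupling of the projections lifts, by disintegration, to a coupling of $\mu$ and $\nu$. The profile is even, positively 1-homogeneous and 2-Lipschitz. Hence it is differentiable at $\mathcal U$-almost every point of the sphere.

Let $g=\nabla w$ wherever the gradient exists. Elsewhere, let $g$ be any Borel choice of Clarke subgradient, that is, of a convex combination of limits of nearby gradients. Then $|g|\le2$ and $\xi^\top g(\xi)=w(\xi)\ge0$.

**Sliced and max sliced Wasserstein distances.** These are given by $\mathrm{SW}_p^p(\mu,\nu)=\int w^p\,d\mathcal U$ and $\text{Max-SW}_p(\mu,\nu)=\max_{\mathbb S^{d-1}}w$.

**Input-aware Markovian sliced Wasserstein distance.** For $0<\kappa<\infty$, the law $\mathrm{vMF}(\xi,\kappa)$ has $\mathcal U$-density proportional to $y\mapsto e^{\kappa\xi^\top y}$. We set $\mathrm{vMF}(\xi,\infty)=\delta_\xi$.

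**Definition 1** (after [1]). Fix $d\ge2$, $p\ge1$, $\eta>0$, $\kappa\in(0,\infty]$ and $T\ge2$. Fix weights $a_1,\dots,a_T\ge0$ with sum one and $a_1<1$. Let
$$
f(\xi)=\mathrm{Proj}\big(\xi+\eta g(\xi)\big),\qquad \theta_1\sim\mathcal U,\qquad \theta_{t+1}\mid\theta_t\sim\mathrm{vMF}(f(\theta_t),\kappa).
$$
The input-aware MSW distance is defined by
$$
\mathrm{MSW}_p^p(\mu,\nu)=\sum_{t=1}^Ta_t\,\mathbb E\,w(\theta_t)^p .
$$

The case $\kappa=\infty$ is iMSW and the case $\kappa<\infty$ is viMSW. Equal weights give [1, Definition 1]. Weights spread evenly over the retained times give the burned and thinned version [1, Definition 2]. The choice $a_T=1$ gives the $L^p$ mean, over a uniform start, of the output of projected gradient ascent for Max-SW. If $\kappa<\infty$ or $T=2$, the choice of subgradients does not affect the value.

**One-sample rates.** The VC inequality for half-spaces gives (Appendix A.1)
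$$
\mathbb E\,\text{Max-SW}_p(\mu_n,\mu)\le Cn^{-1/(2p)},\qquad \mu\in\mathcal P(\mathbb B). \tag{2}
$$
Since $\mathrm{MSW}_p\le\text{Max-SW}_p$, the same bound holds for $\mathbb E\,\mathrm{MSW}_p(\mu_n,\mu)$. This is the argument of [1, Proposition 2]. That proposition states the exponent $1/2$ for all $p$, but for $p>1$ two-point measures already force $1/(2p)$ for SW.

## 3 Sample Complexity of Input-Aware MSW Distances

For a functional $D$ of two measures, the minimax risk is
$$
\mathcal R_n(D)=\inf_{\widehat D}\ \sup_{\mu,\nu\in\mathcal P(\mathbb B)}\mathbb E\,\big|\widehat D-D(\mu,\nu)\big| .
$$
The estimator $\widehat D$ sees $n$ independent points of $\mathbb R^d$ from each measure. It may be randomized, and its computation is unrestricted.

### 3.1 Lower Bounds

**Theorem 1 (Minimax lower bound).** *For all parameters allowed in Definition 1 and every choice of subgradients, there is $c>0$ such that for all $n\ge2$,*
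$$
\mathcal R_n(\mathrm{MSW}_p)\ge\frac{c}{\log n}\quad\text{if }p>1,\qquad\qquad \mathcal R_n(\mathrm{MSW}_1)\ge c .
$$

The proof of Theorem 1 is in Appendix B.1 and uses the measures of Section 4. The two hypotheses share the same $\mu$, so the bounds also hold when $\mu$ is known. Without the gradient step the distance is SW and the rate is polynomial. Thus a single step of any fixed size is enough to cause the loss.

### 3.2 A Matching Upper Bound

For $p>1$, the gradient is stable on average wherever the profile is not too small. The next result limits how often the profile can be small.

**Proposition 1 (Small values of the profile).** *Let $p\ge1$, $\mu,\nu\in\mathcal P(\mathbb B)$ and $m=\text{Max-SW}_p(\mu,\nu)$. For all $0<\tau<1$,*
$$
\mathcal U(w\le\tau)\le 8d\,\tau^{cm}.
$$

The proof of Proposition 1 is in Appendix B.2.

**Theorem 2 (Plug-in estimator).** *In Definition 1, let $p>1$, and assume that $\kappa<\infty$ or $T=2$. For $\mu,\nu\in\mathcal P(\mathbb B)$, $m=\text{Max-SW}_p(\mu,\nu)$ and $n\ge2$,*
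$$
\mathbb E\,\big|\mathrm{MSW}_p(\mu_n,\nu_n)-\mathrm{MSW}_p(\mu,\nu)\big|\le C\big(m\,n^{-cm}+n^{-c}\big).
$$
*Consequently $\mathcal R_n(\mathrm{MSW}_p)\asymp1/\log n$.*

The proof of Theorem 2 is in Appendix B.3. Under its assumptions, each fixed pair is estimated at a polynomial rate, but the guaranteed exponent shrinks with $m$. The bound is largest when $m\asymp1/\log n$, which is the size of the hard pairs in Theorem 1.

### 3.3 A Transition with the Rate of SW

The gradient $\nabla(w^p)=pw^{p-1}\nabla w$ is damped where the profile is small. Let $\widetilde{\mathrm{MSW}}_p$ be defined as in Definition 1 with $g$ replaced by $\nabla(w^p)$.

**Theorem 3 (Powered transition).** *Let $p\ge2$ and $\kappa<\infty$. Then $\mathcal R_n(\widetilde{\mathrm{MSW}}{}_p^p)\asymp n^{-1/2}$ and $\mathcal R_n(\widetilde{\mathrm{MSW}}_p)\asymp n^{-1/(2p)}$. The plug-in estimator attains both rates.*

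The proof of Theorem 3 is in Appendix B.4. Given $w$ and $g$, the change costs one scalar factor per step. The proof integrates by parts over directions, so only the values of $w^p$ have to be estimated at rate $n^{-1/2}$.

## 4 Hard Instances

The construction has four parameters: a width $0<b\le1/(8\sqrt d)$, a mass $0<\varepsilon\le b^2$, a frequency $\omega\ge1$, and the sample size $n\ge1/\varepsilon$. The constants $c_*,c_1,C$ below do not depend on them. Define the band
$$
E=\{\xi\in\mathbb S^{d-1}:|\xi_2|\le4b\}.
$$

### 4.1 A Pair Hidden from the Band

The first ingredient looks like a translation of length about $1/\omega$ along $e_2$, but is almost invisible from $E$.

**Proposition 2 (Hidden pair).** *Fix $b$ and $\varepsilon$. There are probability measures $\lambda_\omega^+,\lambda_\omega^-$ on $\varepsilon\mathbb B$, with profile $\gamma_\omega$, and a function $\Psi\ge0$ on $\mathbb S^{d-1}$ such that:*

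*(i) $\omega^p\gamma_\omega^p\to\Psi$ uniformly on $\mathbb S^{d-1}$ as $\omega\to\infty$;*

*(ii) $\Psi$ is $C$-Lipschitz and $\big|\Psi(\xi)-c_*|\xi_2|^p\big|\le Cb$, with $c_*>0$;*

*(iii) $\gamma_\omega\le e^{-\varepsilon^2\omega/(5p)}$ on $E$ for all large $\omega$. In particular, $\Psi=0$ on $E$.*

The proof of Proposition 2 is in Appendix B.5.

### 4.2 Two Interfering Combs

Put $h=b/n$. Let $A$ be the uniform measure on the comb $\{jhe_1:0\le j<n\}$, and let $B$ be its translate by $e_2/2$. Let $G^\pm$ be the translate of $\lambda_\omega^\pm$ by $-e_2/2$. Writing $S$ for translation by $he_1/2$, define three measures in $\mathcal P(\mathbb B)$:
$$
\begin{aligned}
\mu&=\tfrac{1-\varepsilon}2\,(A+B)+\varepsilon\,G^+,\\
\nu_0&=\tfrac{1-\varepsilon}2\,(SA+SB)+\varepsilon\,SG^-,\\
\nu_1&=\tfrac{1-\varepsilon}2\,(SA+S^{-1}B)+\varepsilon\,SG^-.
\end{aligned}
$$
The combs $SB$ and $S^{-1}B$ share $n-1$ atoms, so
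$$
\mathrm{TV}(\nu_0,\nu_1)\le\frac1{2n}. \tag{3}
$$

In $\nu_0$ the two combs move together. In $\nu_1$ they move in opposite directions. As the projecting direction turns, one projected comb slides over the other, and the opposite motions periodically cancel on the overlap. This is a moiré pattern.

Let $w_i$ and $g_i$ be the profile and subgradient of $(\mu,\nu_i)$.

**Proposition 3 (Close profiles with different gradients).** *For sufficiently small $\varepsilon$, the following hold on $\mathbb S^{d-1}$.*

*(i) For $i=0,1$ and fixed $b,\varepsilon$, we have $\varepsilon^{-1}\omega^pw_i^p\to\Psi$ uniformly as $\omega\to\infty$ and $\omega/n\to0$.*

*(ii) $|g_0(\xi)|\le\zeta:=9(\sqrt\varepsilon/b)^{1/p}$ whenever $|\xi_1|>\sqrt\varepsilon$.*

*(iii) $|g_1|\le3\varepsilon$ outside $E$.*

*(iv) If $p=1$, or if $\gamma_\omega\le h$ on $E$, then $\mathcal U\{\xi\in E:|e_2^\top g_1(\xi)|\ge c_1\}\ge c_1b$, with $0<c_1\le1$.*

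The proof of Proposition 3 is in Appendix B.6.

For $p>1$, part (iv) and Proposition 2(iii) lead to $\omega\asymp\log n$. For $p=1$, a constant $\omega$ suffices. In both cases we show that $\mathrm{MSW}_p(\mu,\nu_1)-\mathrm{MSW}_p(\mu,\nu_0)\ge c/\omega$. Since $\mathrm{MSW}_p(\nu_0,\nu_1)\le h$, these measures also show that the triangle inequality of [1, Theorem 1] does not extend to the input-aware transitions.

## 5 Conclusion

The one-sample guarantee for input-aware MSW cannot be improved to a polynomial two-sample guarantee over the unit ball. For $p=1$ there is no uniformly consistent estimator. For $p>1$ the minimax rate is exactly $1/\log n$ for viMSW and for one-step iMSW. For $p\ge2$ and the vMF transition, differentiating $W_p^p$ restores the rate of SW.

For iMSW with $p>1$ and $T\ge3$ we have proved only the lower bound, and the true risk may be larger. We have not determined the rate of the powered transition for $1<p<2$ or without vMF noise. Our lower bounds concern worst-case measures that depend on $n$, and their constants are small. They limit the possible guarantees and do not contradict the experiments of [1].

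---

# Supplement to "Input-Aware Markovian Sliced Wasserstein Distances Can Need Exponentially Many Samples"

Appendix A collects tools and discusses related work. Appendix B proves the results in the order in which they were stated.

## A Additional Materials

### A.1 Standard Tools

**One-dimensional transport.** On the line, the monotone coupling is optimal for every $p\ge1$. The cost $W_p^p$ is jointly convex under mixtures. Equality holds if the pairs of components lie in disjoint intervals, because the mixture of their monotone couplings is then monotone. In any dimension, by [16, Theorem 6.15],
$$
W_p^p(\lambda,\lambda')\le2^{p-1}\int|x|^p\,d|\lambda-\lambda'|(x). \tag{4}
$$

**Gradient bounds.** Let $(X,Y)\sim\pi$, where $\pi$ attains (1) at $\xi$. Then $w(\xi+v)\le w(\xi)+|v|\,\|X-Y\|_{L^p}$ for all $v$. If $w$ is differentiable at $\xi$, this gives
$$
|\nabla w(\xi)|\le\|X-Y\|_{L^p}. \tag{5}
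$$
A bound on the gradients in an open cone also bounds the Clarke subgradients there.

For unit $\xi$ we have $|\xi+\eta g(\xi)|\ge1$, and $\mathrm{Proj}$ is 1-Lipschitz on $\{|y|\ge1\}$. Hence, with primes referring to a second pair of measures,
$$
|f(\xi)-\xi|\le\eta|g(\xi)|,\qquad|f(\xi)-f'(\xi)|\le\eta|g(\xi)-g'(\xi)|. \tag{6}
$$

**Empirical measures.** By [17, Theorem 8.3.23], $\mathbb E\sup_H|\mu_n(H)-\mu(H)|\le Cn^{-1/2}$, where $H$ ranges over half-spaces. On $[-1,1]$, $W_1$ is at most twice the uniform distance between distribution functions, and $W_p^p\le2^{p-1}W_1$. Jensen's inequality now gives (2).

**Remez inequality** [15]. If $V\subset\mathbb R^d$ is a convex body, $V'\subset V$ has relative volume $u>0$, and $P$ is a polynomial of degree at most $j$, then
$$
\sup_V|P|\le(4d/u)^j\sup_{V'}|P|. \tag{7}
$$

**Le Cam's method** [18]. Suppose that two hypotheses give target values $D_0,D_1$, and that their sample laws are within total variation $1/2$. Then every estimator has expected absolute error at least $|D_1-D_0|/4$ under one of them.

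**A band-limited density.** We fix an even Schwartz probability density $\varphi$ on $\mathbb R$ whose characteristic function $\widehat\varphi$ vanishes outside $[-1,1]$. One example is the normalized square of the Fourier transform of a real even bump function supported in $[-1/2,1/2]$.

### A.2 Von Mises–Fisher Transitions

Let $K\psi(\xi)=\int\psi\,d\,\mathrm{vMF}(\xi,\kappa)$, so that $K$ is the identity when $\kappa=\infty$. For finite $\kappa$, the vMF density is smooth in both variables and lies in $[e^{-2\kappa},e^{2\kappa}]$. The density of every $\theta_t$ then lies in the same interval.

**Lemma 1.** *The operator $K$ preserves $\mathcal U$-integrals and does not increase supremum norms or Lipschitz constants. If $\psi$ is a continuous, strictly increasing function of $|\xi_2|$, then so is $K\psi$.*

*Proof.* Assume $\kappa<\infty$. The operator $K$ is a symmetric Markov operator that commutes with orthogonal maps. Any two unit vectors $\xi,\xi'$ are related by a rotation that moves each unit vector by at most $|\xi-\xi'|$. These facts give the first sentence, and show that $K\psi$ depends only on $|\xi_2|$.

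Take unit vectors $\xi,\xi'$ in the first quadrant of the $(e_1,e_2)$-plane, with $\xi_2>\xi_2'$. Put $v=\mathrm{Proj}(\xi+\xi')$ and $v'=\mathrm{Proj}(\xi-\xi')$. These vectors are orthonormal, and both $\xi$ and $e_2$ are combinations of them with strictly positive coefficients. Let $R$ be the reflection in the hyperplane orthogonal to $v'$, so that $R\xi=\xi'$. Since $\psi$ is even,
$$
K\psi(\xi)-K\psi(\xi')=c\int\big[\cosh(\kappa\xi^\top y)-\cosh(\kappa\xi^\top Ry)\big]\big[\psi(y)-\psi(Ry)\big]\,d\mathcal U(y).
$$
Both brackets have the sign of $(v^\top y)(v'^\top y)$, so the integral is positive. ∎

**Lemma 2.** *If $|g|\le z$ on $\{\xi\in\mathbb S^{d-1}:|\xi_j|>s\}$, then $\mathbb P(|e_j^\top\theta_t|\le s)\le C(s+z)$ for all $t\le T$.*

*Proof.* We have $\mathcal U(|\xi_j|\le s)\le Cs$. For finite $\kappa$, the density bound finishes the proof. For $\kappa=\infty$, (6) shows that a chain with $|e_j^\top\theta_1|>s+T\eta z$ stays in $\{|\xi_j|>s\}$ up to time $T$. ∎

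### A.3 Discussions on Related Works

**Estimating sliced distances.** Minimax rates for SW and its powers are studied in [6, 14], where the law of the directions is fixed. The sample complexity bounds for input-dependent laws in [1, 9, 10] are one-sample bounds obtained through Max-SW. We know of no earlier minimax lower bound specific to gradient-driven slicing.

**Limited-angle tomography.** Recovery from a restricted range of directions has long been known to be severely ill-conditioned [12]. The closest work is by Cholaquidis [11]. He proves a sharp logarithmic stability estimate in $W_1$, and a $1/\log n$ minimax rate when only restricted projections are observed. Our estimator observes whole sample points, so it learns every projection at a polynomial rate. The difficulty comes from the functional being estimated.

Proposition 1 follows the scheme of [11, Section 3], which combines moments, the Remez inequality and smoothing. The bound there grows linearly in $1/u$, where $u$ is the measure of the set of directions. We need logarithmic growth and general $p$, and obtain the former by truncating the moment series.

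Hiding a one-dimensional difference under independent noise, as in Proposition 2, is also the idea behind examples in [11, 13]. Our version has an approximately prescribed profile on the whole sphere. This is what gives the exact power of the logarithm.

**Semiconcavity.** Theorems 2 and 3 use the fact that $w^p$ is a minimum of uniformly smooth functions. For $p=2$, this structure underlies the analysis of subgradient methods in [5]. The second-difference and Hessian estimates below are standard for such functions.

## B Proofs

### B.1 Proof of Theorem 1

Take the measures of Section 4, and assume for now the hypothesis of Proposition 3(iv). Let $(\theta^i_t)$ and $f_i$ be the chain and the update map of $(\mu,\nu_i)$. We have $\mathbb E[\psi(\theta^i_{s+1})\mid\theta^i_s]=K\psi(f_i(\theta^i_s))$, and $K$ preserves $\mathcal U$-integrals. Telescoping gives
$$
\Delta_i(t):=\mathbb E\Psi(\theta_t^i)-\int\Psi\,d\mathcal U=\sum_{s=1}^{t-1}\mathbb E\Big[K^{t-s}\Psi\big(f_i(\theta_s^i)\big)-K^{t-s}\Psi(\theta_s^i)\Big]. \tag{8}
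$$
By Lemma 1, Proposition 2(ii) and (6), each bracket is at most $C|g_i(\theta^i_s)|$ in absolute value.

**The chain of $(\mu,\nu_0)$.** By Proposition 3(ii) and Lemma 2,
$$
\mathbb E|g_0(\theta_s^0)|\le\zeta+C(\sqrt\varepsilon+\zeta)\le C\zeta .
$$
Hence $|\Delta_0(t)|\le C\zeta$.

**The chain of $(\mu,\nu_1)$.** Let $\psi(\xi)=c_*|\xi_2|^p$. By Lemma 1, $K^j\psi(\xi)$ is a constant plus $H_j(|\xi_2|)$, where $H_j$ is strictly increasing, $H_j(0)=0$ and $H_j(x)\le Cx$. The functions $H_j$ do not depend on $b,\varepsilon,\omega,n$. Since $\|K^j\Psi-K^j\psi\|_\infty\le Cb$, we get
$$
K^j\Psi(f_1(\xi))-K^j\Psi(\xi)\ge H_j\big(|e_2^\top f_1(\xi)|\big)-Cb\qquad\text{for }\xi\in E .
$$
For $\xi\notin E$, the left side is at least $-C\varepsilon$ by Proposition 3(iii). The same part and Lemma 2 give $\mathbb P(\theta_s^1\in E)\le Cb$.

Suppose $b\le\eta c_1/8$. On the set in Proposition 3(iv),
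$$
|e_2^\top f_1(\xi)|\ge\frac{\eta c_1-4b}{1+2\eta}\ge c_2:=\frac{\eta c_1}{2+4\eta}.
$$
The uniform direction $\theta_1^1$ lies in this set with probability at least $c_1b$. In (8), keep the resulting $H$-term for $s=1$ and drop the other $H$-terms, which are nonnegative. For $t\ge2$ this gives
$$
\Delta_1(t)\ge c_1b\,H_{t-1}(c_2)-Cb^2-C\varepsilon .
$$

**Choice of parameters.** Let $c_3=(1-a_1)\,c_1\min_{1\le j<T}H_j(c_2)>0$. Since $\Delta_i(1)=0$ and $\varepsilon\le b^2$,
$$
\sum_ta_t\big(\mathbb E\Psi(\theta_t^1)-\mathbb E\Psi(\theta_t^0)\big)\ge c_3b-C(b^2+\zeta).
$$
Fix $b$ small, and then $\varepsilon$ small, so that the right side is at least $c_3b/2$. From now on $b$ and $\varepsilon$ are constants.

Write $D_i=\mathrm{MSW}_p(\mu,\nu_i)$. By Proposition 3(i), if $\omega$ is large enough and $\omega/n$ is small enough, then
$$
D_1^p-D_0^p\ge\tfrac14c_3b\,\varepsilon\,\omega^{-p},\qquad D_1\le C/\omega .
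$$
The mean value theorem gives $D_1-D_0\ge c/\omega$.

For $p=1$, take $\omega$ to be a large constant. For $p>1$, take $\omega=10p\,\varepsilon^{-2}\log n$. Proposition 2(iii) then gives $\gamma_\omega\le n^{-2}\le h$ on $E$ for large $n$. In both cases, the hypothesis of Proposition 3(iv) and the conditions on $\omega$ hold for all large $n$.

**Conclusion.** By (3), the sample laws $\mu^{\otimes n}\otimes\nu_i^{\otimes n}$ are within total variation $1/2$. Le Cam's method gives $\mathcal R_n(\mathrm{MSW}_p)\ge c/\omega$ for large $n$. The risk is nonincreasing in $n$, so the claim holds for all $n\ge2$ after decreasing $c$. ∎

### B.2 Proof of Proposition 1

Let $u=\mathcal U(w\le\tau)$, which we may assume is positive. The claim is equivalent to
$$
m\le C\,\frac{\log(8d/u)}{\log(1/\tau)}. \tag{9}
$$
Put $k=\big\lfloor\log(1/\tau)/(2\log(8d/u))\big\rfloor$. If $k=0$, then (9) follows from $m\le2$. Otherwise it suffices to prove $m\le C/k$.

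The function $P_j(\xi)=\int(\xi^\top x)^j\,d(\mu-\nu)(x)$ is a homogeneous polynomial of degree $j$. On the sphere, $|P_j|\le2$. Also $|P_j|\le jw$ there, because $x\mapsto x^j$ is $j$-Lipschitz on $[-1,1]$. So $|P_j|\le j\tau$ on the part of $\mathbb B$ whose directions lie in $\{w\le\tau\}$, and this part has relative volume $u$. By (7), for $1\le j\le k$,
$$
\sup_{\mathbb B}|P_j|\le j\tau(4d/u)^j\le\tau(8d/u)^k\le(8d/u)^{-k}\le16^{-k}.
$$

Fix a unit vector $\xi$. For $|t|\le k/4$, the characteristic functions of $\xi\sharp\mu$ and $\xi\sharp\nu$ differ by at most
$$
\sum_{j\ge1}\frac{|t|^j}{j!}|P_j(\xi)|\le16^{-k}e^{k/4}+2\sum_{j>k}(e/4)^j\le C(e/4)^k,
$$
where we used $j!\ge(j/e)^j$.

Convolve both projections with the law of $4V/k$, where $V\sim\varphi$. Each moves by at most $C/k$ in $W_p$. By Fourier inversion, the smoothed densities differ by at most $Ck(e/4)^k$ everywhere.

If $|x|\le1$ and $|x+4V/k|>2$, then $|x+4V/k|\le8|V|/k$. So the complement of $[-2,2]$ contributes at most $Ck^{-p}$ to the $p$-th moment of each smoothed law. By (4), the cost $W_p^p$ between the smoothed laws is at most $Ck(e/4)^k+Ck^{-p}\le Ck^{-p}$. Hence $w(\xi)\le C/k$. ∎

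### B.3 Proof of Theorem 2

Let $(\mu',\nu')$ be a second pair in $\mathcal P(\mathbb B)$ with $\sup_{\mathbb S^{d-1}}|w-w'|\le\delta$, where $0<\delta<1$. Put $F=w^p$, $F'=(w')^p$, $q=\min(p,2)$ and $r=1-1/q>0$. Note that $|F-F'|\le C\delta$ on $3\mathbb B$.

**Step 1: the gradients of $F$ and $F'$.** By (1), $F$ is the minimum over $\pi$ of the functions $F_\pi(\xi)=\int|\xi^\top(x-y)|^p\,d\pi$. Their gradients are $(q-1)$-Hölder on $3\mathbb B$, uniformly in $\pi$. At a differentiability point $\xi\in2\mathbb B$, we have $\nabla F(\xi)=\nabla F_\pi(\xi)$ for a minimizing $\pi$. Therefore
$$
F(\xi+v)\le F(\xi)+v^\top\nabla F(\xi)+C|v|^q\qquad(|v|\le1),
$$
and the same holds for $F'$.

Apply these inequalities to $\pm v$, where $v=\delta^{1/q}e_j$. For almost every $\xi\in2\mathbb B$, both $v^\top\nabla F(\xi)$ and $v^\top\nabla F'(\xi)$ lie in
$$
\big[F(\xi+v)-F(\xi)-C\delta,\ \ F(\xi)-F(\xi-v)+C\delta\big].
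$$
Hence
$$
\delta^{1/q}\,|\partial_j(F-F')(\xi)|\le2F(\xi)-F(\xi+v)-F(\xi-v)+C\delta .
$$
Integrate against a fixed smooth radial probability density $\chi$ supported in $\{1/2\le|\xi|\le2\}$. Moving the second difference onto $\chi$ bounds the right side by $C|v|^2+C\delta\le C\delta$. By homogeneity,
$$
\int|\nabla F-\nabla F'|\,d\mathcal U\le C\delta^r .
$$

**Step 2: the gradients of $w$ and $w'$.** Almost everywhere on the sphere,
$$
pw^{p-1}(g-g')=\nabla F-\nabla F'+p\big((w')^{p-1}-w^{p-1}\big)g' .
$$
The last term has norm at most $C\delta^{q-1}\le C\delta^r$. With $\tau=\delta^{r/(2(p-1))}$, we obtain
$$
\int_{\{w>\tau\}}|g-g'|\,d\mathcal U\le C\delta^{r/2}.
$$
By Proposition 1, the remaining set has measure $u:=\mathcal U(w\le\tau)\le C\delta^{cm}$.

**Step 3: the chains.** Suppose $\kappa<\infty$. The vMF density is Lipschitz in its location, and $\theta_t$ has a bounded density. By (6), the laws of the two chains satisfy
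$$
\mathrm{TV}(\theta_{t+1},\theta'_{t+1})\le\mathrm{TV}(\theta_t,\theta'_t)+C\int|g-g'|\,d\mathcal U .
$$
Since $0\le F\le m^p$ on the sphere, it follows that for all $t\le T$,
$$
|\mathbb EF(\theta_t)-\mathbb EF(\theta'_t)|\le C\big(m^pu+\delta^{r/2}\big). \tag{10}
$$
If $\kappa=\infty$ and $T=2$, then (10) follows by integrating $|F\circ f-F\circ f'|\le\min(m^p,C|g-g'|)$.

Replacing $F(\theta'_t)$ by $F'(\theta'_t)$ costs at most $C\delta$. Using $|x-y|^p\le|x^p-y^p|$ for $x,y\ge0$, we conclude that
$$
|\mathrm{MSW}_p(\mu,\nu)-\mathrm{MSW}_p(\mu',\nu')|\le C\big(m\,\delta^{cm}+\delta^c\big).
$$

**Step 4: sampling.** Take $(\mu',\nu')=(\mu_n,\nu_n)$. On the sphere,
$$
|w-w'|\le\text{Max-SW}_p(\mu_n,\mu)+\text{Max-SW}_p(\nu_n,\nu).
$$
By (2) and Markov's inequality, we may use $\delta=n^{-1/(4p)}$ except on an event of probability at most $Cn^{-1/(4p)}$. On that event the error is at most 2. This proves the first claim. The second follows from $m\,n^{-cm}\le1/(c\log n)$ and Theorem 1. ∎

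### B.4 Proof of Theorem 3

**Upper bound.** Keep the notation $F,F',\chi$ of Appendix B.3, and let $\Delta=\sup_{\mathbb S^{d-1}}|F-F'|$. We first show that
$$
\big|\widetilde{\mathrm{MSW}}{}_p^p(\mu,\nu)-\widetilde{\mathrm{MSW}}{}_p^p(\mu',\nu')\big|\le C\Delta. \tag{11}
$$
It suffices to bound $\mathbb EF(\theta_t)-\mathbb EF(\theta'_t)$ for the two powered chains. If $P,P'$ are their transition operators, this difference equals
$$
\sum_{s=1}^{t-1}\mathbb E\big[(P-P')\psi_s(\theta_s)\big],\qquad\psi_s=(P')^{t-s-1}F,\qquad|\psi_s|\le2^p .
$$

Fix $s$, and let $\rho$ be the density of $\theta_s$. It is constant or a mixture of vMF densities. So $\rho$ and $K\psi_s$ both have $C^2$ norm at most $C$. Let $\Phi$ be $(K\psi_s)\circ\mathrm{Proj}$ multiplied by a fixed smooth cutoff that vanishes near the origin and equals one on $\{|y|\ge1\}$. Define
$$
\Gamma(\xi,y)=\chi(\xi)\,\rho(\xi/|\xi|)\,\Phi\big(\xi/|\xi|+\eta|\xi|^{1-p}y\big).
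$$
The gradient $\nabla F$ is $(p-1)$-homogeneous and $\xi^\top\nabla F=pF\ge0$, and likewise for $F'$. So the $s$-th term equals
$$
\int_{\mathbb R^d}\big[\Gamma(\xi,\nabla F(\xi))-\Gamma(\xi,\nabla F'(\xi))\big]\,d\xi. \tag{12}
$$

Since $p\ge2$, the functions $F_\pi$ have uniformly bounded Hessians on $3\mathbb B$. Hence $F-C|\xi|^2$ and $F'-C|\xi|^2$ are concave there. Mollify $F$ and $F'$ at a common scale less than one, and let $J_z$, $0\le z\le1$, interpolate linearly between the two mollified functions. On $2\mathbb B$,
$$
|\nabla J_z|\le C,\qquad\nabla^2J_z\preceq CI,\qquad|J_1-J_0|\le C\Delta .
$$
The second bound gives $\|\nabla^2J_z\|\le C-\operatorname{tr}\nabla^2J_z$. The divergence theorem and the first bound then give $\int_{2\mathbb B}\|\nabla^2J_z\|\le C$. Integrating by parts,
$$
\Big|\frac d{dz}\int\Gamma(\xi,\nabla J_z)\,d\xi\Big|=\Big|\int(J_1-J_0)\operatorname{div}\big[\nabla_y\Gamma(\xi,\nabla J_z(\xi))\big]\,d\xi\Big|\le C\Delta\int_{2\mathbb B}\big(1+\|\nabla^2J_z\|\big)\le C\Delta .
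$$
Integrate over $z$ and let the mollification scale tend to zero. The gradients converge boundedly and almost everywhere, so (12) is at most $C\Delta$ in absolute value. This proves (11).

The quantile formula for $W_p^p$ gives
$$
\Delta\le p2^{p-1}\big(\text{Max-SW}_1(\mu,\mu')+\text{Max-SW}_1(\nu,\nu')\big).
$$
By (2) with order one, the plug-in error for the $p$-th power is at most $Cn^{-1/2}$. Taking $p$-th roots and using Jensen's inequality gives $Cn^{-1/(2p)}$ for the distance.

**Lower bound.** Let $\mu=\nu_0=(\delta_0+\delta_{e_1})/2$. Obtain $\nu_1$ by moving mass $z=1/(4\sqrt n)$ from $0$ to $e_1$. The distance is zero for $(\mu,\nu_0)$. For $(\mu,\nu_1)$ we have $F(\xi)=z|\xi_1|^p$, and each $\theta_t$ has density at least $e^{-2\kappa}$. So the $p$-th power of the distance is at least $cz$.

The sample laws have Kullback–Leibler divergence at most $4nz^2=1/4$. By Pinsker's inequality they are within total variation $1/2$. Le Cam's method gives both lower bounds. ∎

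### B.5 Proof of Proposition 2

**The limit.** Let $U^\pm$ have densities $\varphi(x)(1\pm\sin3x)$. These integrate to one because $\varphi$ is even. Independently, let $V\in\mathbb R^d$ have independent coordinates with density $\varphi$. Put $\beta=8\sqrt d\,b\le1$ and
$$
Z^\pm=U^\pm e_2+\beta V,\qquad\Psi(\xi)=W_p^p(\xi^\top Z^+,\xi^\top Z^-),\qquad c_*=W_p^p(U^+,U^-)>0,
$$
where distances between random variables refer to their laws. The $p$-th moments of $Z^\pm$ are bounded uniformly in $b$, so $\Psi$ is bounded by $C$ and is $C$-Lipschitz. Removing $\beta V$ changes $\Psi^{1/p}$ by at most $2\beta\|V\|_{L^p}\le Cb$. This proves (ii).

**Compact support.** Let $\varphi_\omega$ be the probability density proportional to $\varphi(x)e^{-x^2/\omega}$. Its normalizing constant is bounded for $\omega\ge1$. Define $Z_\omega^\pm$ as above, with $\varphi_\omega$ in place of $\varphi$. Let $\lambda_\omega^\pm$ be the law of
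$$
\omega^{-1}Z_\omega^\pm\,\mathbf 1\{|Z_\omega^\pm|\le\varepsilon\omega\}.
$$
The vector $y\in\mathbb R^{d+1}$ of variables defining $Z^\pm_\omega$ has density at most $C\varphi^{\otimes(d+1)}(y)e^{-|y|^2/\omega}$, and $|Z_\omega^\pm|\le2|y|$. Hence for every $s>0$,
$$
\mathbb E\big[|Z_\omega^\pm|^p\,\mathbf 1\{|Z_\omega^\pm|>s\omega\}\big]\le Ce^{-s^2\omega/4}. \tag{13}
$$
By dominated convergence and (4), applied to the law of $y$, we have $Z_\omega^\pm\to Z^\pm$ in $W_p$. Together with (13) for $s=\varepsilon$, this proves (i).

**Directions in the band.** The function $e^{-x^2/\omega}$ is the characteristic function of $\mathcal N(0,2/\omega)$. So $\widehat\varphi_\omega$ is a bounded multiple of the convolution of $\widehat\varphi$ with this Gaussian. It follows that
$$
|\widehat\varphi_\omega(s)|\le Ce^{-\omega(|s|-1)^2/4}\le Ce^{-\omega s^2/16}\qquad(|s|\ge2).
$$
The difference of the characteristic functions of $\xi^\top Z_\omega^+$ and $\xi^\top Z_\omega^-$ has modulus
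$$
\Lambda(t)=\big|\widehat\varphi_\omega(t\xi_2+3)-\widehat\varphi_\omega(t\xi_2-3)\big|\prod_{j=1}^d|\widehat\varphi_\omega(\beta t\xi_j)| .
$$

Let $\xi\in E$. If $|t|\le1/(4b)$, then $|t\xi_2\pm3|\ge2$, so $\Lambda(t)\le Ce^{-\omega/4}$. If $|t|>1/(4b)$, choose $j$ with $|\xi_j|\ge d^{-1/2}$. Then $|\beta t\xi_j|\ge8b|t|\ge2$, so $\Lambda(t)\le Ce^{-4\omega b^2t^2}$.

Thus $\int\Lambda\le Cb^{-1}e^{-\omega/4}$, and the same bound holds pointwise for the difference of the two densities. Use (4), splitting the integral at $|x|=\omega$ and applying (13) with $s=1$:
$$
W_p^p(\xi^\top Z_\omega^+,\xi^\top Z_\omega^-)\le Cb^{-1}\omega^{p+1}e^{-\omega/4}.
$$
Truncation adds at most $Ce^{-\varepsilon^2\omega/(4p)}$ to $W_p$. This proves the bound in (iii) for large $\omega$, and (i) then gives $\Psi=0$ on $E$. ∎

### B.6 Proof of Proposition 3

The assumptions of Section 4 give $h\le\varepsilon$ and $n\ge128$. Let $\tilde\gamma$ be the profile of $(G^+,SG^-)$. Then $|\tilde\gamma(\xi)-\gamma_\omega(\xi)|\le h|\xi|/2$.

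**(i) and (iii).** For unit $\xi$, the three pairs of components of $(\mu,\nu_i)$ project within distance $b$ of $0$, $\xi_2/2$ and $-\xi_2/2$, respectively. Outside $E$ these intervals are disjoint, so
$$
w_i(\xi)^p=(1-\varepsilon)\,(h|\xi_1|/2)^p+\varepsilon\,\tilde\gamma(\xi)^p .
$$
On $E$, the right side is an upper bound by convexity. After multiplication by $\varepsilon^{-1}\omega^p$, it converges uniformly to $\Psi$, which vanishes on $E$. This proves (i).

Outside $E$, an optimal coupling in (1) translates each comb and couples $G^+$ to $SG^-$. It moves every point by at most $2\varepsilon+h/2$. So (5) gives (iii).

**(ii).** Write $\nu_0=S\nu'$, where $\nu'=\frac{1-\varepsilon}2(A+B)+\varepsilon G^-$. Fix a unit $\xi$ with $|\xi_1|>\sqrt\varepsilon$. The measures $\mu$ and $\nu'$ agree outside the slab $\{x:|\xi^\top x+\xi_2/2|\le\varepsilon\}$. Each comb has at most $2\varepsilon/(h|\xi_1|)+1$ atoms in the slab. So the slab has $\mu$-mass at most
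$$
\varepsilon+\frac{2\varepsilon}{b|\xi_1|}+\frac1n\le\frac{4\sqrt\varepsilon}b .
$$
Couple $\mu$ and $\nu'$ by the identity outside the slab, and by a lift of the monotone coupling inside it. Then apply $S$ to the second point. The resulting coupling of $\mu$ and $\nu_0$ has a monotone projection, so it attains (1). It satisfies
$$
\|X-Y\|_{L^p}\le h/2+2(4\sqrt\varepsilon/b)^{1/p}\le\zeta ,
$$
and (5) gives (ii).

**(iv).** Put $u=\xi_2/(2\xi_1)$ and consider
$$
Q=\{\xi\in\mathbb R^d:\ 1\le\xi_1\le2,\ \ b/4\le u\le b/2,\ \ 0\le\xi_j\le1\text{ for }j\ge3\}.
$$
For $\xi\in Q$, we have $\xi/|\xi|\in E$ and $|\xi|\le\sqrt d\,\xi_1$. Divide all projections by $\xi_1$. The comb atoms then lie in $[0,\infty)$, while $G^+$ and $SG^-$ lie at or below $-b/4+\varepsilon\sqrt d+h/2<0$. Therefore
$$
w_1(\xi)^p=(1-\varepsilon)\,\xi_1^pM(u)^p+\varepsilon\,\tilde\gamma(\xi)^p. \tag{14}
$$
Here $M(u)$ is the $W_p$ distance between the uniform measures on the two lists
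$$
(jh,\ u+jh)_{0\le j<n}\qquad\text{and}\qquad(jh+h/2,\ u+jh-h/2)_{0\le j<n}.
$$

*Oscillation of $M$.* If $u=kh$ with $k$ an integer, the first list lies in $h\mathbb Z$ and the second in $h\mathbb Z+h/2$. So $M(u)\ge h/2$.

If $u=kh+h/2$, the two lists have $2(n-k)$ common points. In units of $h$, the remaining points of the first list are $0,\dots,k-1$ and $n+\frac12,\dots,n+k-\frac12$. Those of the second are $\frac12,\dots,k-\frac12$ and $n,\dots,n+k-1$. They can be matched at distance $h/2$. Since $k\le n/2$,
$$
M(u)\le(k/n)^{1/p}\,h/2\le2^{-1/p}\,h/2 .
$$

*Oscillation of $w_1$.* Fix all coordinates except $\xi_2$. Let $u$ move between two consecutive points of $(h/2)\mathbb Z$ in $[b/4,b/2]$, so that $\xi_2$ moves by $\xi_1h\le2h$. The remainder $w_1-(1-\varepsilon)^{1/p}\xi_1M(u)$ changes by at most $C\varepsilon^{1/p}h$, for the following reasons.

- If $p=1$, then by (14) it equals $\varepsilon\tilde\gamma$, which is $2\varepsilon$-Lipschitz.
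- If $\gamma_\omega\le h$ on $E$, then by (14) it lies between $0$ and $\varepsilon^{1/p}\tilde\gamma\le C\varepsilon^{1/p}h$.

For small $\varepsilon$, the absolute change in $w_1$ is therefore at least
$$
(1-\varepsilon)^{1/p}(1-2^{-1/p})\,h/2-C\varepsilon^{1/p}h\ge ch .
$$

There are at least $n/4$ such steps, and $nh=b$. So $\int|\partial_2w_1|\,d\xi_2\ge cb$ along every maximal segment of $Q$ parallel to $e_2$. By Fubini's theorem, $\int_Q|\partial_2w_1|\ge cb$. The gradient is 0-homogeneous and $Q\subset2\sqrt d\,\mathbb B$, so polar coordinates give
$$
\int_E|e_2^\top g_1|\,d\mathcal U\ge cb .
$$
Since $\mathcal U(E)\le Cb$ and $|g_1|\le2$, the left side is at most
$$
Cc_1b+2\,\mathcal U\{\xi\in E:|e_2^\top g_1(\xi)|\ge c_1\}.
$$
Taking $c_1$ small enough proves (iv). ∎
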